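# Closed-Loop Solvability without Observation of the Regime for Stochastic Linear Quadratic Optimal Control Problems of Markov Regime-Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a homogeneous finite-horizon stochastic linear quadratic (LQ) problem with Markov regime switching, bounded coefficients and a coercive, possibly indefinite, cost. Part of the control is free: it carries no cost and enters only the drift, through constant matrices $F_1,\dots,F_N$. We ask when linear feedback with gains that do not depend on the regime can approach the open-loop value of the fully observed problem. Suppose that the $F_i$ are pairwise distinct and that $0$ is not a convex combination of the nonzero ones. Then the least order of such a feedback is exactly $\max\{d-n,0\}$. Here $n$ is the state dimension, and $d$ is the essential supremum over time of the dimension spanned by the optimal state-control subspaces of a Riccati equation. In particular, no memory is needed when all inputs are free. The proof rests on a complete description of the regime-dependent gains that regime-free gains can imitate. Under the same conditions on the $F_i$, a time-invariant system with control-independent noise is mean-square stabilizable by a memoryless periodic regime-free gain whenever it is stabilizable at all.

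**Keywords:** linear quadratic optimal control, Markov regime switching, closed-loop solvability, mode-independent control, Riccati equation, Lie brackets.

**AMS Mathematics Subject Classification.** 49N10, 49N35, 93E20, 93E15.

## 1 Introduction

Sun and Yong [19] and Sun, Li and Yong [18] separated two notions of solvability for stochastic LQ problems. Open-loop solvability asks for an optimal control at each initial state. Closed-loop solvability asks for one linear feedback that is optimal at all of them. Zhang and Li [26] carried this theory over to systems modulated by a Markov chain $\alpha$, and characterized closed-loop solvability and uniform convexity through coupled Riccati equations. Singular problems, where the optimal gain may be unbounded, were studied in [23, 24].

Our starting point is a feature of [26]. Definition 2.1 there takes the gain of a closed-loop strategy to be a deterministic function $\Theta(s)$ of time. The optimal gain in Theorem 5.2, however, has the form $\Theta(s,\alpha(s))$. That theorem therefore concerns a controller that observes the regime. A gain of the first kind, which we call *regime-free*, can be implemented when the regime is hidden. How well can it do?

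For regime-free linear feedback, the literature offers necessary optimality conditions and numerical schemes, mostly in discrete time [5, 6, 22]. It also offers sufficient linear matrix inequalities for stabilization [4, 21]. Other work enlarges the class of controllers. Caines and Zhang [2] use a nonlinear filter, and Guo [7] recently showed, for a continuous-time model, that adaptive feedback loses no stabilizing power when the mode is hidden. For an unknown fixed deterministic plant in a finite family, periodic linear controllers with memory can achieve stability [10] and nearly optimal LQ cost [14]. We know of no earlier criterion for regime-free linear feedback to approach the fully observed value of a switching diffusion, and of no formula for the memory this requires.

We obtain both for problems with a *free* input. This is an input that has no cost and does not enter the diffusion, and that acts in regime $i$ through a constant matrix $F_i$. One scalar free input can be enough. The remaining $m$ inputs may enter the noise and may have indefinite weights.

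The first contribution, Theorem 4.3, determines all regime-dependent closed-loop systems that are limits of regime-free ones. On the free input there are only two constraints. Regimes with equal $F_i$ must receive the same feedback, and the traces of the feedback matrices must obey the linear relations among the $F_i$.

The second and main contribution is Theorem 5.2, together with Corollary 6.2. For a coercive cost, a Riccati equation assigns to each regime a subspace $\mathcal G_i(s)\subseteq\mathbb R^{n+m}$ of optimal state-control pairs. Suppose that the $F_i$ are pairwise distinct and that $0$ is not a convex combination of the nonzero ones. Then regime-free linear feedback with $\ell$ internal states approaches the open-loop value if and only if
$$\dim\big(\mathcal G_1(s)+\dots+\mathcal G_N(s)\big)\le n+\ell\qquad\text{for a.e. }s.$$
Thus $\ell=m$ is always enough, whatever the number of regimes and the switching rates. For $\ell=0$ we also find exactly which families $(F_i)$ make this criterion valid for all data.

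The third contribution, Theorem 7.1, concerns time-invariant systems with control-independent noise. Under the same conditions on the input matrices, one linear matrix inequality is necessary and sufficient for stabilization by a memoryless periodic regime-free gain.

Several of our tools are classical.

- Oscillating inputs generate Lie brackets [8, 11, 20], and oscillating gains were proposed for stabilization in [1, 13, 17].
- Separating the members of a family by a polynomial in a bracket operator is an idea from ensemble control [12].
- The elimination of a free input and its realization by high gain come from singular and cheap control [3, 16, 25].

Our gains are large and oscillate rapidly. We prove that the value is approached, not that it is attained, and we give no bound on the energy of the free input.

Section 2 formulates the problem, and Section 3 represents the cost through a Riccati equation. Section 4 describes the limits of regime-free closed-loop systems. Section 5 proves the solvability criterion. Section 6 shows that coercivity is equivalent to strongly regular solvability of the Riccati equation. Section 7 treats stabilization.

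## 2 Preliminaries and Model Formulation

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal S=\{1,\dots,N\}$ with an arbitrary constant generator $(\lambda_{ij})$. Their augmented filtration is $\mathbb F$.

We write $\mathcal R(M)$, $M^\dagger$ and $|M|$ for the range, pseudo-inverse and operator norm of a matrix. The symmetric $n\times n$ matrices form the space $\mathbb S^n$. For symmetric $M$ we put $M[z]=z^\top Mz$, and we write $M[x,u]$ when $z=(x,u)$. A subscript $\alpha$ stands for $\alpha(s)$. The constant $c$ may change from line to line.

The state equation and the cost functional are
$$dX=(A_\alpha X+B_\alpha u+F_\alpha v)\,ds+(C_\alpha X+D_\alpha u)\,dW,\qquad X(t)=x,\quad\alpha(t)=i,\tag{2.1}$$
$$J(t,x,i;u,v)=\mathbb E\Big\{G_{\alpha(T)}[X(T)]+\int_t^TL_\alpha[X,u]\,ds\Big\},\qquad L_i=\begin{pmatrix}Q_i&S_i^\top\\S_i&R_i\end{pmatrix}.\tag{2.2}$$
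Admissible controls $(u,v)$ are $\mathbb R^m\times\mathbb R^p$-valued, $\mathbb F$-progressively measurable and square integrable. We assume throughout:

**(H1)** $A_i,C_i\in L^\infty(0,T;\mathbb R^{n\times n})$, $B_i,D_i\in L^\infty(0,T;\mathbb R^{n\times m})$, and $F_i\in\mathbb R^{n\times p}$ is constant.

**(H2)** $G_i\in\mathbb S^n$ and $L_i\in L^\infty(0,T;\mathbb S^{n+m})$.

**Problem (M-SLQ).** Minimize (2.2) over all admissible controls. The infimum is denoted by $V(t,x,i)$.

This is the homogeneous problem of [26] with the free part $v$ of the control displayed. The cases $m=0$ and $F_1=\dots=F_N=0$ are allowed. Note that $V$ is the value for a controller who observes both $W$ and $\alpha$.

**Definition 2.1.** (i) A *regime-free strategy of order* $\ell\ge0$ consists of deterministic square integrable matrix functions $\Theta,K,M$ on $[0,T]$. It acts by
$$u=\Theta(s)\binom Xw,\qquad v=K(s)\binom Xw,\qquad\dot w=M(s)\binom Xw,\qquad w(0)=0\in\mathbb R^\ell.$$
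For $\ell=0$ this is the memoryless feedback $u=\Theta(s)X$, $v=K(s)X$.

(ii) Problem (M-SLQ) is *asymptotically closed-loop solvable at order* $\ell$ if there is a sequence of such strategies whose costs converge to $V(0,x,i)$ for every $(x,i)\in\mathbb R^n\times\mathcal S$.

The following condition will turn out to be the exact one for order $0$.

**(F)** (a) If $F_i=F_j$ with $i\ne j$, then $F_i$ has rank $0$ or $n$. (b) The convex hull of $\{F_i:F_i\neq0\}$ does not contain $0$.

For example, (F) holds if the $F_i$ are linearly independent. It also holds if they are distinct and some entry is positive in every regime.

Put $E_i=\mathcal R(F_i)$ and $r_i=\dim E_i$, and let $\pi_i$ be the orthogonal projection onto $E_i^\perp$. The projections along $E_i$ form the affine space
$$\mathcal P_i=\{\Gamma\in\mathbb R^{n\times n}:\ \Gamma F_i=0,\ \mathcal R(I-\Gamma)\subseteq E_i\}.$$
For $\Gamma\in\mathcal P_i$ we have $\Gamma\pi_i=\Gamma$, and $I-\Gamma$ is a projection onto $E_i$ with trace $r_i$.

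**Remark 2.2.** Given $\alpha(0)=i$, let $\Omega_i$ be the event that the chain does not jump on $[0,T]$. It has probability $e^{\lambda_{ii}T}>0$ and is independent of $W$. Under a linear feedback, the conditional mean of the state given $\Omega_i$ therefore solves the ordinary differential equation obtained by setting $\alpha\equiv i$ and deleting the noise. Mean-square convergence implies convergence of these conditional means.

## 3 Representation of the Cost Functional

For $P=(P_1,\dots,P_N)\in(\mathbb S^n)^N$, let
$$H_i(s,P)[x,u]=L_i[x,u]+2\langle P_ix,A_ix+B_iu\rangle+P_i[C_ix+D_iu]+\sum_j\lambda_{ij}P_j[x].$$
The free input can move the state along $E_i$ arbitrarily fast. This leads to the Riccati equation
$$\left\{\begin{aligned}&\dot P_i(s)[y]+\min_{x\in y+E_i,\ u\in\mathbb R^m}H_i(s,P(s))[x,u]=0,\\&P_i(T)[y]=\min_{x\in y+E_i}G_i[x],\end{aligned}\right.\qquad y\in\mathbb R^n,\ i\in\mathcal S.\tag{3.1}$$

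**Definition 3.1.** A *strongly regular solution* of (3.1) on $[t,T]$ is an absolutely continuous solution such that $P_i(s)F_i=0$ and, for some $\delta>0$,
$$H_i(s,P(s))[x,u]\ge\delta(|x|^2+|u|^2)\quad\text{for all }(x,u)\in E_i\times\mathbb R^m,\ i\in\mathcal S,\text{ a.e. }s.\tag{3.2}$$
The existence of the terminal minima is part of the definition.

When all $F_i$ vanish, this is the notion used in [26].

By (3.2), the first minimum in (3.1) is attained at a unique point $(\Gamma_i^*(s)y,\Theta_i^*(s)y)$. The matrices $\Gamma_i^*,\Theta_i^*$ are bounded and measurable, with
$$\Gamma_i^*(s)\in\mathcal P_i,\qquad\Theta_i^*(s)F_i=0.$$
The terminal minimizer of least norm has the form $\Gamma_i^\circ y$ with $\Gamma_i^\circ\in\mathcal P_i$.

**Proposition 3.2.** *Let $P$ be a strongly regular solution on $[t,T]$. For every admissible control,*
$$J(t,x,i;u,v)=P_i(t)[x]+\mathbb E\Big\{G_{\alpha(T)}\big[(I-\Gamma^\circ_{\alpha(T)})X(T)\big]+\int_t^TH_\alpha(s,P)\big[(I-\Gamma_\alpha^*)X,\ u-\Theta_\alpha^*X\big]ds\Big\}.\tag{3.3}$$
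*Both terms in the braces are nonnegative.*

*Proof.* Apply Itô's formula to $P_\alpha[X]$. The input $v$ drops out because $P_iF_i=0$. Hence
$$J=P_i(t)[x]+\mathbb E\Big\{\big(G_{\alpha(T)}-P_{\alpha(T)}(T)\big)[X(T)]+\int_t^T\big(\dot P_\alpha[X]+H_\alpha[X,u]\big)ds\Big\}.$$
If a quadratic form $H$ attains its minimum over an affine space at $z^*$, then $H[z]-H[z^*]=H[z-z^*]\ge0$ on that space. Apply this to both minima in (3.1), with $y=X$. ∎

For bounded measurable $\Theta_i(s)$ and $\Gamma_i(s)\in\mathcal P_i$, and constants $k,\kappa_i>0$, consider the regime-dependent feedback
$$u=\Theta_\alpha X,\qquad v=-k\kappa_\alpha F_\alpha^\dagger(I-\Gamma_\alpha)X.\tag{3.4}$$
It gives $F_\alpha v=-k\kappa_\alpha(I-\Gamma_\alpha)X$. In the next lemma it is essential that $c$ does not depend on the size of $\Theta_i$.

**Lemma 3.3.** *Let $P$ be a strongly regular solution on $[t,T]$, $t<T$. There is a constant $c$ with the following property. Let $0<\rho\le1$ and $\kappa_i>0$. Suppose that bounded measurable $\Theta_i(s)$ and $\widetilde\Gamma_i(s)\in\mathcal P_i$ satisfy*
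$$|\widetilde\Gamma_i-\Gamma_i^*|+|\Theta_i\widetilde\Gamma_i-\Theta_i^*|\le\rho\qquad\text{a.e., for all }i.\tag{3.5}$$
*Then there are $k>0$ and Lipschitz maps $\Gamma_i:[t,T]\to\mathcal P_i$ for which the cost of (3.4) is at most $P_i(t)[x]+c\rho^2|x|^2$ for all $(x,i)$.*

*Proof.* Extend $\widetilde\Gamma_i$ by $\Gamma_i^\circ$ beyond $T$, and put $\Gamma_i(s)=h^{-1}\int_s^{s+h}\widetilde\Gamma_i(r)\,dr$. Then $\Gamma_i$ is Lipschitz and $\mathcal P_i$-valued, $|\Gamma_i|\le c$, and $\Gamma_i(T)=\Gamma_i^\circ$. As $h\to0$, $\Gamma_i\to\widetilde\Gamma_i$ in $L^2$. Since $\Theta_i$ is bounded, we can fix $h$ so that
$$\int_t^T\sum_i\big(|\Gamma_i-\Gamma_i^*|^2+|\Theta_i\Gamma_i-\Theta_i^*|^2\big)ds\le c\rho^2.\tag{3.6}$$
The function $\theta=1+\max_i|\Theta_i\Gamma_i|$ is bounded, and $\int_t^T\theta^2ds\le c$. Below, $c'$ denotes constants that may depend on $\Theta_i$, $h$ and $\kappa_i$, but not on $k$.

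Put $y=\pi_\alpha X$ and $e=(I-\Gamma_\alpha)X$, so that $X=\Gamma_\alpha y+e$. Write $\bar A_i=A_i+B_i\Theta_i$ and $\bar C_i=C_i+D_i\Theta_i$. Between jumps,
$$\begin{aligned}dy&=\pi_\alpha(\bar A_\alpha X\,ds+\bar C_\alpha X\,dW),\\de&=-(k\kappa_\alpha e+\dot\Gamma_\alpha X)\,ds+(I-\Gamma_\alpha)(\bar A_\alpha X\,ds+\bar C_\alpha X\,dW).\end{aligned}$$
We have $|\bar A_\alpha X|+|\bar C_\alpha X|\le c\theta|y|+c'|e|$. The jumps have bounded intensity, and just after a jump $|y|+|e|\le c|X|$.

Let $a=\mathbb E|y|^2$, $b=\mathbb E|e|^2$ and $\kappa=\min_i\kappa_i$. Itô's formula and Young's inequality give
$$\dot a\le c\theta^2a+c'b,\qquad\dot b\le c\theta^2a+(c'-2k\kappa)b.$$
For $k\kappa\ge c'$, adding the two inequalities and using Gronwall's lemma yields $a\le c|x|^2$. The second inequality then gives
$$b(s)\le c'\big(e^{-k\kappa(s-t)}+k^{-1}\big)|x|^2.$$

Finally,
$$(I-\Gamma_\alpha^*)X=(\Gamma_\alpha-\Gamma_\alpha^*)y+e,\qquad u-\Theta_\alpha^*X=(\Theta_\alpha\Gamma_\alpha-\Theta_\alpha^*)y+\Theta_\alpha e,$$
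and $(I-\Gamma^\circ_{\alpha(T)})X(T)=e(T)$. By (3.3) and (3.6),
$$J-P_i(t)[x]\le c\rho^2|x|^2+c'\Big(b(T)+\int_t^Tb\,ds\Big).$$
For large $k$, the last term is at most $\rho^2|x|^2$. ∎

**Corollary 3.4.** *If $P$ is a strongly regular solution on $[t,T]$, $t<T$, then $V(t,x,i)=P_i(t)[x]$. In particular, such a solution is unique.*

*Proof.* Proposition 3.2 gives $V\ge P_i(t)[x]$. For the reverse inequality, apply Lemma 3.3 with $\widetilde\Gamma_i=\Gamma_i^*$ and $\Theta_i=\Theta_i^*$, and let $\rho\to0$. ∎

## 4 Limits of Regime-Free Closed-Loop Systems

We regard $N$-tuples of $n\times n$ matrices as block diagonal matrices. Let
$$\mathfrak v=\{(F_1K,\dots,F_NK):K\in\mathbb R^{p\times n}\},$$
and let $\mathfrak g$ be the Lie algebra generated by $\mathfrak v$.

**Lemma 4.1.** *A tuple $Y=(Y_i)$ belongs to $\mathfrak g$ if and only if $\mathcal R(Y_i)\subseteq E_i$ for all $i$ and*
$$F_i=F_j\ \Longrightarrow\ Y_i=Y_j,\qquad\quad\sum_ic_iF_i=0\ \Longrightarrow\ \sum_ic_i\operatorname{tr}Y_i=0\quad(c_i\in\mathbb R).\tag{4.1}$$

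*Proof.* Commutators have trace zero, so the tuples described form a Lie algebra. It contains $\mathfrak v$, and hence $\mathfrak g$.

Conversely, let $Y$ be such a tuple. By duality, the second condition in (4.1) says that $\operatorname{tr}Y_i=\operatorname{tr}(F_iK)$ for all $i$ and some $K$. Subtracting $(F_iK)_i$, we may assume that all traces vanish. Merging regimes with equal matrices, we may assume that the $F_i$ are distinct. It now suffices to fix $i$ with $F_i\ne0$ and treat tuples whose only nonzero component is the $i$th.

Choose $a\in\mathbb R^p$ such that the vectors $b_j=F_ja$ are pairwise distinct and $b_i\ne0$. Such $a$ are dense. For $\xi\in\mathbb R^n$, put $T_\xi=(b_j\xi^\top)_j\in\mathfrak v$. Given $\eta\perp b_i$, choose $\zeta$ with $\langle\zeta,b_i\rangle=1$, and let $Z=[T_\zeta,T_\eta]$. Then
$$Z_j=b_j\eta_j^\top,\qquad\eta_j=\langle\zeta,b_j\rangle\eta-\langle\eta,b_j\rangle\zeta.$$
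Here $\eta_j\perp b_j$ and $\eta_i=\eta$. Consequently
$$[b_j\xi^\top,Z_j]=\langle\xi,b_j\rangle Z_j.$$

Choose $\xi$ so that the numbers $\langle\xi,b_j\rangle$ are distinct, and a polynomial $q$ with $q(\langle\xi,b_j\rangle)=\delta_{ij}$. The element $q(\operatorname{ad}T_\xi)Z$ of $\mathfrak g$ has $i$th component $b_i\eta^\top$, and its other components vanish. Since $\mathfrak g$ is closed, we obtain in the $i$th place every $b\eta^\top$ with $b\in E_i$ and $\eta\perp b$.

Take an orthonormal basis $(e_k)$ whose first $r_i$ vectors span $E_i$. The matrices just obtained include $e_ke_l^\top$ for $k\le r_i$, $l\ne k$, and $(e_k+e_l)(e_k-e_l)^\top$ for $k,l\le r_i$. These span the traceless matrices with range in $E_i$. ∎

The next lemma is classical [8, 11, 20]. We include the short proof for matrices. Let $U_Y$ denote the solution of $\dot U=Y(s)U$, $U(0)=I$.

**Lemma 4.2.** *For every $Y\in L^1(0,T;\mathfrak g)$ there are $\mathfrak v$-valued step functions $Y^k$ such that $U_{Y^k}\to U_Y$ uniformly on $[0,T]$.*

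*Proof.* Call a path attainable if it is a uniform limit of paths generated by $\mathfrak v$-valued step functions. Attainability is preserved by uniform limits, concatenation, restriction to initial intervals and linear changes of time.

Let $\mathfrak a$ be the set of $Y$ for which both paths $e^{\pm sY}$, $0\le s\le1$, are attainable. It contains $\mathfrak v$ and is closed under scalar multiplication. For $Y,Z\in\mathfrak a$, each of the products
$$e^{hY}e^{hZ}=e^{h(Y+Z)}+O(h^2),\qquad e^{\sqrt hY}e^{\sqrt hZ}e^{-\sqrt hY}e^{-\sqrt hZ}=e^{h[Y,Z]}+O(h^{3/2})$$
is the endpoint of an attainable path of duration $h$ that stays within $O(\sqrt h)$ of $I$. Take $1/h$ to be an integer and repeat this path $1/h$ times. The result is within $O(\sqrt h)$ of $e^{s(Y+Z)}$, respectively $e^{s[Y,Z]}$, on $[0,1]$. The same applies to the opposite signs.

Thus $\mathfrak a$ is a Lie algebra, so it contains $\mathfrak g$. Concatenation proves the lemma for step functions $Y$. The general case follows because $Y\mapsto U_Y$ is continuous from $L^1$ to the uniform norm. ∎

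Consider a regime-dependent feedback $u=\Theta_\alpha X$, $v=K_\alpha X$ with $\Theta_i,K_i\in L^2(0,T)$. We say that it *can be imitated* if there are regime-free strategies of order $0$ whose outcomes satisfy
$$\mathbb E\Big\{\sup_{0\le s\le T}|X^k-X|^2+\int_0^T|u^k-u|^2ds\Big\}\longrightarrow0\qquad\text{for all }(x,i).\tag{4.2}$$
By linearity, the convergence is then uniform for $|x|\le1$. So is the resulting convergence of the costs.

**Theorem 4.3.** *Let (H1) hold. The feedback $u=\Theta_\alpha X$, $v=K_\alpha X$ can be imitated if and only if, for a.e. $s$, $\Theta_i(s)$ does not depend on $i$ and the matrices $Y_i(s)=F_iK_i(s)$ satisfy (4.1).*

*Proof. Necessity.* Let $(\Theta^k,K^k)$ be the imitating gains, and put $\bar A_i^k=A_i+B_i\Theta^k$ and $\bar A_i=A_i+B_i\Theta_i$. Let $\Phi_i^k$ and $\Phi_i$ be the fundamental matrices of $\bar A_i^k+F_iK^k$ and $\bar A_i+Y_i$.

By Remark 2.2, $\Phi_i^k\to\Phi_i$ uniformly and $\Theta^k\Phi_i^k\to\Theta_i\Phi_i$ in $L^2$. Since $\Phi_i$ is invertible, $\Theta^k\to\Theta_i$ in $L^2$ for every $i$. So the $\Theta_i$ coincide, and $\bar A_i^k\to\bar A_i$ in $L^2$.

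If $\sum_ic_iF_i=0$, Liouville's formula gives
$$\sum_ic_i\log\det\Phi_i^k(s)=\int_0^s\sum_ic_i\operatorname{tr}\bar A_i^k\,dr.$$
If $F_i=F_j$, then
$$\Phi_j^k(s)^{-1}\Phi_i^k(s)=I+\int_0^s(\Phi_j^k)^{-1}(\bar A_i^k-\bar A_j^k)\Phi_i^k\,dr.$$
Neither identity contains $K^k$. Let $k\to\infty$, differentiate, and compare with the equations for the $\Phi_i$. The first identity gives $\sum_ic_i\operatorname{tr}Y_i=0$, and the second gives $Y_i=Y_j$.

*Sufficiency.* Let $\Theta$ be the common gain, and put $\bar A_i=A_i+B_i\Theta$ and $\bar C_i=C_i+D_i\Theta$. By Lemmas 4.1 and 4.2 there are step functions $K^k$ such that the fundamental matrices $U_i^k$ of $F_iK^k$ converge uniformly to the fundamental matrices $U_i$ of $Y_i$. Put $g_i=U_i^kU_i^{-1}$. Then
$$\dot g_i=F_iK^kg_i-g_iY_i,\qquad g_i(0)=I,\qquad\epsilon_k:=\max_{i,s}\big(|g_i-I|+|g_i^{-1}-I|\big)\to0.$$

Let $X^k$ be the state under $(\Theta,K^k)$, and put $\widetilde X=g_\alpha^{-1}X^k$. Let $\nu_{jl}$ count the jumps of the chain from $j$ to $l$. In Itô's formula the terms containing $K^k$ cancel, and
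$$d\widetilde X=(Y_\alpha+g_\alpha^{-1}\bar A_\alpha g_\alpha)\widetilde X\,ds+g_\alpha^{-1}\bar C_\alpha g_\alpha\widetilde X\,dW+\sum_{j\ne l}(g_l^{-1}g_j-I)\widetilde X(s-)\,d\nu_{jl}.$$
The target state solves $dX=(Y_\alpha+\bar A_\alpha)X\,ds+\bar C_\alpha X\,dW$ with the same initial value.

The drift, diffusion and jump coefficients of the two equations differ by at most $c\epsilon_k|\bar A_\alpha|$, $c\epsilon_k|\bar C_\alpha|$ and $c\epsilon_k$. The $\nu_{jl}$ have bounded intensities. The Burkholder–Davis–Gundy and Gronwall inequalities therefore give, with $c$ independent of $k$,
$$\mathbb E\sup_s|\widetilde X|^2\le c|x|^2,\qquad\mathbb E\sup_s|\widetilde X-X|^2\le c\epsilon_k^2|x|^2.$$
Since $|X^k-\widetilde X|\le\epsilon_k|\widetilde X|$ and $u^k-u=\Theta(X^k-X)$, (4.2) follows. ∎

**Corollary 4.4.** *Let (F) hold. There are $\kappa_i>0$, depending only on $(F_i)$, such that every feedback (3.4) with these $\kappa_i$ and with $\Theta_1=\dots=\Theta_N$ can be imitated.*

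*Proof.* By (F)(b) and separation, there is $K_*$ with $\operatorname{tr}(F_iK_*)>0$ whenever $F_i\ne0$. Put $\kappa_i=\operatorname{tr}(F_iK_*)/r_i$ for these $i$, and $\kappa_i=1$ otherwise. Then $Y_i=-k\kappa_i(I-\Gamma_i)$ satisfies
$$\operatorname{tr}Y_i=-k\operatorname{tr}(F_iK_*)\qquad\text{for every }i.$$
If $F_i=F_j$ with $i\ne j$, then by (F)(a) either $\Gamma_i=\Gamma_j=I$ or $\Gamma_i=\Gamma_j=0$. In both cases $Y_i=Y_j$. So (4.1) holds. ∎

## 5 Closed-Loop Solvabilities

Given a strongly regular solution of (3.1) on $[0,T]$, define
$$\mathcal G_i(s)=\{(\Gamma_i^*(s)y,\Theta_i^*(s)y):y\in\mathbb R^n\},\qquad d=\operatorname*{ess\,sup}_{0\le s\le T}\ \dim\sum_{i=1}^N\mathcal G_i(s).\tag{5.1}$$
Each $\mathcal G_i(s)$ has dimension $n-r_i$, and $d\le n+m$.

The sum of these spaces need not lie in the graph of a gain, even when its dimension is at most $n$. The following lemma repairs this by a small tilt in the free directions.

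**Lemma 5.1.** *Let $\Gamma_i^*\in\mathcal P_i$ and $\Theta_i^*F_i=0$ for $i\in\mathcal S$. Suppose that the vectors $(\Gamma_i^*y,\Theta_i^*y)$, $y\in\mathbb R^n$, $i\in\mathcal S$, span a space $\mathcal G$ of dimension at most $n$. Then there are $\Gamma_i^\epsilon\in\mathcal P_i$ and $\Theta^\epsilon\in\mathbb R^{m\times n}$ such that*
$$\Gamma_i^\epsilon\to\Gamma_i^*,\qquad\Theta^\epsilon\Gamma_i^\epsilon\to\Theta_i^*\qquad\text{as }\epsilon\to0,\text{ for all }i.$$

*Proof.* Let $\mathcal X$ be the projection of $\mathcal G$ on $\mathbb R^n$, and let $\mathcal V=\{u:(0,u)\in\mathcal G\}$. Choose $\Theta^0$ with $(x,\Theta^0x)\in\mathcal G$ for all $x\in\mathcal X$. Then $\Theta_i^*-\Theta^0\Gamma_i^*$ has range in $\mathcal V$.

Since $\dim\mathcal X+\dim\mathcal V\le n$, there is $\Theta^1\in\mathbb R^{m\times n}$ that vanishes on $\mathcal X$ and has range $\mathcal V$. In particular $\Theta^1\Gamma_i^*=0$. Put
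$$Z_i=(I-\Gamma_i^*)(\Theta^1)^\dagger(\Theta_i^*-\Theta^0\Gamma_i^*).$$
Then $\mathcal R(Z_i)\subseteq E_i$, $Z_iF_i=0$ and $\Theta^1Z_i=\Theta_i^*-\Theta^0\Gamma_i^*$. Take
$$\Gamma_i^\epsilon=\Gamma_i^*+\epsilon Z_i\in\mathcal P_i,\qquad\Theta^\epsilon=\Theta^0+\epsilon^{-1}\Theta^1.$$
Multiplying gives $\Theta^\epsilon\Gamma_i^\epsilon=\Theta_i^*+\epsilon\Theta^0Z_i$. ∎

**Theorem 5.2.** *Let (H1)–(H2) hold, and let (3.1) have a strongly regular solution on $[0,T]$. If Problem (M-SLQ) is asymptotically closed-loop solvable at order $\ell$, then*
$$d\le n+\ell.\tag{5.2}$$
*Conversely, (5.2) is sufficient in each of the following cases:*

*(i) $\ell=0$ and (F) holds;*

*(ii) $\ell\ge1$ and the $F_i$ are pairwise distinct.*

*Proof. Necessity.* Take a sequence of strategies as in Definition 2.1, with gains $\Theta^k$ for $u$. By (3.2), (3.3) and Corollary 3.4,
$$\mathbb E\int_0^T\big(|(I-\Gamma_\alpha^*)X^k|^2+|u^k-\Theta_\alpha^*X^k|^2\big)ds\to0\qquad\text{for all }(x,i).$$
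Write the conditional means of $X^k(s)$ and $u^k(s)$ given $\Omega_i$ as $\Phi_i^k(s)x$ and $\Psi_i^k(s)x$. Put $\Xi_i^k=\pi_i\Phi_i^k$. Then
$$\Phi_i^k-\Gamma_i^*\Xi_i^k\to0,\qquad\Psi_i^k-\Theta_i^*\Xi_i^k\to0\qquad\text{in }L^2(0,T).$$
Since $\pi_iF_i=0$, we have $\dot\Xi_i^k=\pi_i(A_i\Phi_i^k+B_i\Psi_i^k)$. By Gronwall's lemma, $\Xi_i^k$ converges uniformly to the solution of
$$\dot\Xi_i=\pi_i(A_i\Gamma_i^*+B_i\Theta_i^*)\Xi_i,\qquad\Xi_i(0)=\pi_i.$$
This is a linear flow on $E_i^\perp$, so $\mathcal R(\Xi_i(s))=E_i^\perp$ for all $s$. Along a subsequence, for a.e. $s$ and all $i$,
$$\binom{\Phi_i^k(s)}{\Psi_i^k(s)}\longrightarrow\binom{\Gamma_i^*(s)}{\Theta_i^*(s)}\Xi_i(s),\tag{5.3}$$
and the limit has range $\mathcal G_i(s)$.

For every $i$, the columns on the left of (5.3) lie in the range of the map $(x,w)\mapsto\big(x,\Theta^k(s)\binom xw\big)$. This range does not depend on $i$ and has dimension at most $n+\ell$. Place the $N$ matrices side by side. Rank cannot increase in a limit, so (5.2) follows.

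*Sufficiency in case (i).* Fix $\rho\in(0,1]$. Outside a null set of times, the tuples $(\Gamma_i^*(s),\Theta_i^*(s))_i$ form a bounded set and satisfy the hypothesis of Lemma 5.1. Cover this set by finitely many balls of radius $\rho/2$ centered at its points, in the norm $\max_i(|\Gamma_i|+|\Theta_i|)$. Apply Lemma 5.1 at each center, with accuracy $\rho/2$. This produces measurable functions $\widetilde\Gamma_i(s)\in\mathcal P_i$ and $\Theta(s)$, with finitely many values, that satisfy (3.5) with $\Theta_i=\Theta$.

Take the $\kappa_i$ of Corollary 4.4. Lemma 3.3 gives a feedback (3.4) with cost at most $V(0,x,i)+c\rho^2|x|^2$, and this feedback can be imitated. Hence some regime-free strategy of order $0$ has cost at most $V(0,x,i)+(c+1)\rho^2|x|^2$ for all $(x,i)$. Let $\rho\to0$.

*Sufficiency in case (ii).* Enlarge the state to $(X,w)\in\mathbb R^{n+\ell}$, regard $\dot w$ as an additional free input, and add $|w|^2$ to the running cost. The new free input matrices $\operatorname{diag}(F_i,I_\ell)$ satisfy (F). The matrices $\operatorname{diag}(P_i,0)$ form a strongly regular solution of the new Riccati equation. The new optimal subspaces are
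$$\{(x,0,u):(x,u)\in\mathcal G_i(s)\}.$$
By (5.2), case (i) applies to the enlarged problem.

Its strategies of order $0$, started at $(x,0)$, are strategies of order $\ell$ for the original problem. Its value at $(x,0)$ is $V(0,x,i)$, and its cost dominates the original cost. ∎

If all $F_i$ vanish, each $\mathcal G_i(s)$ is the graph of $\Theta_i^*(s)$. Solvability at order $0$ then means that the optimal gain of [26] does not depend on the regime.

The next result shows that (F) cannot be weakened in case (i).

**Proposition 5.3.** *Suppose that $(F_i)$ violates (F), and let the generator be arbitrary. There are constant coefficients and nonnegative weights for which (3.1) has a strongly regular solution and $d\le n$, but the problem is not asymptotically closed-loop solvable at order $0$.*

*Proof.* Let $A_i,B_i,C_i,D_i,G_i$ vanish. Put
$$L_i[x,u]=|(I-\Gamma_i)x|^2+|u|^2$$
with constant $\Gamma_i\in\mathcal P_i$. Then $P=0$ is strongly regular and $\mathcal G_i=\mathcal R(\Gamma_i)\times\{0\}$, so $d\le n$.

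Under a gain $K$, the state on $\Omega_i$ is $\Phi_i(s)x$, where $\dot\Phi_i=F_iK\Phi_i$ and $\Phi_i(0)=I$. Solvability at order $0$ would allow us to make all the functions $(I-\Gamma_i)\Phi_i$ simultaneously arbitrarily small in $L^2$.

Suppose that (F)(a) fails, say $F_1=F_2$ with $0<r_1<n$. Choose $\Gamma_1\ne\Gamma_2$. Then $\Phi_1=\Phi_2$ and $\Gamma_i\Phi_i=\Gamma_i$, so for every $K$,
$$(I-\Gamma_1)\Phi_1-(I-\Gamma_2)\Phi_2=\Gamma_2-\Gamma_1\ne0.$$

Suppose that (F)(b) fails, so that $\sum_ic_iF_i=0$ for a probability vector supported on $\{i:F_i\ne0\}$. The space $E_i$ is invariant under $\Phi_i(s)$, and the restriction has determinant $\exp\int_0^s\operatorname{tr}(F_iK)\,dr$. For each $s$, one of these determinants with $c_i>0$ is at least $1$. For that $i$ we have $|(I-\Gamma_i)\Phi_i(s)|\ge1$.

In either case the required smallness is impossible. ∎

**Example 5.4.** Let $n=2$, $m=p=1$, $F_i=(0,i)^\top$, $G_i=0$ and
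$$L_i[x,u]=(x_2-a_ix_1)^2+(u-b_ix_1)^2.$$
The generator and the coefficients $A_i,B_i,C_i,D_i$ are arbitrary. Then $P=0$ is strongly regular and $\mathcal G_i=\mathbb R\,(1,a_i,b_i)$. So a memoryless regime-free gain can make the cost arbitrarily small exactly when the $N$ points $(a_i,b_i)$ are collinear. Otherwise one internal state is necessary and sufficient.

**Remark 5.5.** Distinctness cannot simply be dropped in case (ii). Modify the example so that all coefficients of (2.1), including $F_i$, are the same in every regime. The left side of (5.3) is then independent of $i$. No order is sufficient unless all the points $(a_i,b_i)$ coincide.

## 6 Coercivity of the Cost Functional and the Strongly Regular Solution of the Riccati Equation

We call the cost *coercive* if there is $\delta>0$ such that
$$J(t,x,i;u,v)\ge\delta\,\mathbb E\int_t^T(|X|^2+|u|^2)\,ds-\delta^{-1}|x|^2\tag{6.1}$$
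for all $(t,x,i)$ with $t<T$ and all admissible controls. This holds when $G_i\ge0$ and $L_i$ is uniformly positive definite, but it also permits indefinite weights.

We use one result of Zhang and Li [26, Theorem 6.3 and Remark 6.6]. *Suppose that there is no free input and that $J(t,0,i;u)\ge\delta\,\mathbb E\int_t^T|u|^2ds$ for some $\delta>0$ and all $t,i,u$. Then the Riccati equation has a strongly regular solution on $[0,T]$, and this solution represents the value function.*

**Theorem 6.1.** *Let (H1)–(H2) hold. The following statements are equivalent:*

*(i) The cost is coercive.*

*(ii) Equation (3.1) has a strongly regular solution on $[0,T]$.*

*Proof.* (i) ⇒ (ii). For $\epsilon>0$, consider the cost
$$J^\epsilon=J+\mathbb E\int_t^T\Big(\epsilon|v|^2-\frac\delta2(|X|^2+|u|^2)\Big)ds.$$
It is uniformly convex in $(u,v)$, so the quoted result provides a Riccati solution $P^\epsilon$. By (6.1) and comparison with the zero control, $|P^\epsilon|\le c$ uniformly in $\epsilon$. As $\epsilon\downarrow0$, $P^\epsilon$ decreases to a limit $P^0$. It satisfies $P_i^0(T)=G_i$, and $P_i^0(t)[x]\le V(t,x,i)$ for $t<T$.

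The equation for $P^\epsilon$ implies, for a.e. $s$ and all $(x,u)$,
$$\dot P_i^\epsilon[x]+H_i(s,P^\epsilon)[x,u]\ge\frac\delta2(|x|^2+|u|^2)+\frac1\epsilon|F_i^\top P_i^\epsilon x|^2.\tag{6.2}$$
Take $u=0$ and integrate. This shows that $P_i^\epsilon F_i\to0$ in $L^2$, and that
$$P_i^0(s)F_i=0\ \text{ a.e.},\qquad P_i^0(s)\le P_i^0(t)+c(t-s)I\quad(s\le t).\tag{6.3}$$
For $x\in E_i$ we have $P_i^\epsilon[x]\to0$ in $L^2$, so $\dot P_i^\epsilon[x]\to0$ in the sense of distributions. Thus (6.2) also gives
$$H_i(s,P^0(s))[x,u]\ge\frac\delta2(|x|^2+|u|^2)\quad\text{on }E_i\times\mathbb R^m,\text{ for a.e. }s.\tag{6.4}$$

We next define the terminal value. For $x\in y+E_i$ and a.e. $s$, (6.3) gives
$$-c|y|^2\le P_i^0(s)[y]=P_i^0(s)[x]\le G_i[x]+c(T-s)|x|^2.$$
Letting $s\to T$ shows that $G_i$ is bounded below on $y+E_i$. Hence the minimum defining $P_i(T)$ exists. Taking $x=\Gamma_i^\circ y$ gives $P_i^0(s)\le P_i(T)+c(T-s)I$ for a.e. $s$.

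Now let $t=T$, or let $t<T$ and suppose that a strongly regular solution $P$ has been constructed on $[t,T]$. In the second case $P(t)$ represents $V$, by Corollary 3.4. In both cases, with $c$ independent of $t$,
$$|P(t)|\le c,\qquad P_i^0(s)\le P_i(t)+c(t-s)I\quad\text{for a.e. }s<t.\tag{6.5}$$
If $\Pi=(\Pi_j)$ satisfies $\Pi_jF_j=0$, then for $x\in E_i$,
$$H_i(s,\Pi)[x,u]=L_i[x,u]+\Pi_i[C_ix+D_iu]+\sum_{j\ne i}\lambda_{ij}\Pi_j[x].$$
The right side is nondecreasing and Lipschitz in $\Pi$. By (6.4) and (6.5), there is $\eta>0$, independent of $t$, with the following property. For such $\Pi$ with $|\Pi-P(t)|\le\eta$, and for a.e. $s\in[t-\eta,t]\cap[0,T]$, the form $H_i(s,\Pi)$ is at least $\delta/4$ on $E_i\times\mathbb R^m$.

On this region, the first minimum in (3.1) is a quadratic form in $y$ whose kernel contains $E_i$. It is bounded and Lipschitz in $\Pi$, uniformly in $s$ and $t$. The solution therefore extends to the left by a fixed length and remains strongly regular. Finitely many steps reach $0$.

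(ii) ⇒ (i). Put $y=\pi_\alpha X$ and $\Delta=|(I-\Gamma_\alpha^*)X|^2+|u-\Theta_\alpha^*X|^2$. Then
$$|X|^2+|u|^2\le c(|y|^2+\Delta).$$
Since $\pi_iF_i=0$, Itô's formula gives $\frac d{ds}\mathbb E|y|^2\le c\,\mathbb E(|X|^2+|u|^2)$. By Gronwall's lemma,
$$\mathbb E\int_t^T(|X|^2+|u|^2)\,ds\le c\Big(|x|^2+\mathbb E\int_t^T\Delta\,ds\Big).$$
Together with (3.2) and (3.3), this proves (6.1). ∎

Theorems 5.2 and 6.1 combine to give the formula announced in the abstract.

**Corollary 6.2.** *Let (H1)–(H2) hold and let the cost be coercive. Suppose that the $F_i$ are pairwise distinct and satisfy (F)(b). Then the least order at which Problem (M-SLQ) is asymptotically closed-loop solvable is*
$$\max\{d-n,0\}\le m.$$
*Without (F)(b), the least order is still $d-n$ if $d>n$, and it is at most $1$ if $d\le n$.*

For nonnegative weights, the upper bound does not need coercivity.

**Corollary 6.3.** *Let (H1)–(H2) hold with $G_i\ge0$ and $L_i\ge0$. Suppose that either $m=0$ and (F) holds, or $m\ge1$ and the $F_i$ are pairwise distinct. Then the problem is asymptotically closed-loop solvable at order $m$.*

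*Proof.* The problem with weights $L_i+\epsilon I$ is coercive and has $d\le n+m$. By Theorems 6.1 and 5.2, it is asymptotically closed-loop solvable at order $m$. Its cost dominates $J$, and its value $V_\epsilon$ decreases to $V$ as $\epsilon\downarrow0$. Choose a strategy whose perturbed cost is at most $V_\epsilon(0,x,i)+\epsilon|x|^2$ for all $(x,i)$, and let $\epsilon\downarrow0$. ∎

## 7 Stabilization without Observation of the Regime

Consider the time-invariant system
$$dX=(A_\alpha X+F_\alpha v)\,ds+C_\alpha X\,dW,\qquad s\ge0.\tag{7.1}$$
Call it *open-loop stabilizable* if, for every $(x,i)$, some control that is admissible on bounded intervals gives $\mathbb E\int_0^\infty|X|^2ds<\infty$. For $\Sigma\in(\mathbb S^n)^N$, put
$$\mathcal L_i(\Sigma)=A_i\Sigma_i+\Sigma_iA_i^\top+C_i\Sigma_iC_i^\top+\sum_j\lambda_{ji}\Sigma_j.$$
The equivalence of (i) and (ii) below is a form of the standard criterion for an observed regime [4, 9, 15]. The new assertion is (iii).

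**Theorem 7.1.** *Let (F) hold. The following statements are equivalent:*

*(i) System (7.1) is open-loop stabilizable.*

*(ii) There are $\Sigma_i>0$ such that $\mathcal L_i(\Sigma)$ is negative definite on $\ker F_i^\top$ for every $i$.*

*(iii) Some periodic piecewise constant regime-free feedback $v=K(s)X$ makes (7.1) exponentially stable in mean square.*

*If the $F_i$ are only assumed pairwise distinct, then (i) implies exponential mean-square stabilizability by a periodic regime-free strategy of order $1$.*

*Proof.* (iii) ⇒ (i) is clear.

(i) ⇒ (ii). Choose a stabilizing control for every initial regime and every standard basis vector $x$. Let $\Sigma_j(s)$ be the sum of $\mathbb E[X(s)X(s)^\top\mathbf 1_{\{\alpha(s)=j\}}]$ over these initial conditions. It is continuous and integrable, and $\Sigma_j(0)=I$. Itô's formula gives
$$\frac d{ds}\pi_j\Sigma_j(s)\pi_j=\pi_j\mathcal L_j(\Sigma(s))\pi_j.$$
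Integrate up to a sequence of times along which $\Sigma(s)\to0$. The matrices $\bar\Sigma_j=\int_0^\infty\Sigma_j(s)\,ds$ are positive definite and satisfy $\pi_j\mathcal L_j(\bar\Sigma)\pi_j=-\pi_j$.

(ii) ⇒ (iii). Let
$$\Pi_i=F_i(F_i^\top\Sigma_i^{-1}F_i)^\dagger F_i^\top\Sigma_i^{-1}.$$
Then $I-\Pi_i\in\mathcal P_i$, and $\Pi_i\Sigma_i$ is positive semidefinite with kernel $\ker F_i^\top$. Take the $\kappa_i$ of Corollary 4.4. By (ii) and compactness of the unit sphere, there are $k,\eta>0$ such that
$$\mathcal L_i(\Sigma)-2k\kappa_i\Pi_i\Sigma_i\le-\eta\Sigma_i\qquad\text{for all }i.$$

Use the feedback (3.4) with $\Gamma_i=I-\Pi_i$. Its second-moment equation preserves the semidefinite order and has $e^{-\eta s}\Sigma$ as a supersolution. So for some $T$ we have $\mathbb E|X(T)|^2\le|x|^2/4$ for all $(x,i)$.

By Corollary 4.4 and the construction in Theorem 4.3, a regime-free step gain on $[0,T]$ achieves $\mathbb E|X(T)|^2\le|x|^2/2$ for all $(x,i)$. Extend it periodically. The Markov property gives $\mathbb E|X(jT)|^2\le2^{-j}|x|^2$, and the growth within one period is bounded. This proves (iii).

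For the last assertion, adjoin a scalar state $w$ with free input $\dot w$. The enlarged system is open-loop stabilizable, and its input matrices $\operatorname{diag}(F_i,1)$ satisfy (F). ∎

Replacing $A_i$ by $A_i+\gamma I$ shows that, under (F), the supremum of the achievable mean-square decay rates is the same with and without observation of the regime.

**Example 7.2.** Constant regime-free gains are not enough. Let $N=2$, $\lambda_{12}=\lambda_{21}=1$, $C_i=0$, $F_i=(0,i)^\top$ and
$$A_{1,2}=\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\Sigma_{1,2}=\begin{pmatrix}1&\mp2\\\mp2&5\end{pmatrix}.$$
The upper left entry of each $\mathcal L_i(\Sigma)$ is $-2$. So (ii) holds, and a periodic regime-free gain stabilizes the system.

For a constant gain $K=(a,b)$, the matrices $A_i+F_iK-I$ have determinants $-a$ and $2a$. One of these is nonpositive, so some $A_i+F_iK$ has a real eigenvalue at least $1$. Start in that regime from a corresponding eigenvector $x$. The paths without a jump already give $\mathbb E|X(s)|^2\ge e^{-s}e^{2s}|x|^2$.
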